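# The Memory Required for Sequential Detection of Faint Streaks with Unknown Position and Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper considers sequential detection of a faint object that appears at an unknown time, moves with an unknown constant velocity across noisy frames of $n^d$ pixels, and disappears after $N$ frames. The case $d=1$ is a streak in an image read row by row. We determine, up to logarithmic factors, how many bits a detection procedure must carry from one frame to the next. For amplitude $\theta$ and maximal speed $V$ the answer is $n^d(1+V/\theta^2)/(N\theta^2)$, and it remains valid down to the statistical detection threshold. The lower bound is unconditional and covers nonlinear, adaptive and randomized procedures. It is attained by Finite Moving Average (FMA) tests that visit parts of the frame at random. Consequently, with $m\le N$ bits per pixel the weakest detectable amplitude is about $(mN)^{-1/4}$ instead of $N^{-1/2}$. Reaching the statistical threshold in an $n\times n$ image takes $n^2/(\log n)^{2+o(1)}$ bits.

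## I. Introduction

Objects that are too faint to be seen in a single observation have to be detected in optical space surveillance, infrared search and radar. Their energy must be accumulated along a trajectory that is not known in advance. Tartakovsky, Berenkov, Kolessa and Nikiforov [1] treat a satellite streak as a transient change and detect it by running the FMA procedure along many directions. They prefer this to the generalized likelihood ratio test because of its lower computational cost. This raises the question of how economical a sequential procedure can be without losing sensitivity.

Existing methods fall into two groups. Banks of matched filters [2] and their fast multiscale versions [3], [4] are very sensitive, and [3] identifies the sharp detection threshold for line segments. They work on the whole data array. Recursive methods, such as dynamic programming [5], [6] and one-pass line detectors [7], keep a few numbers per pixel of the current frame or row. The cost of reading only part of an image is studied in [8]. To our knowledge, it has not been established whether a recursive method can match the first group, or how much it must lose.

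In this paper we answer that question. When the velocity is unknown, the necessary memory grows as the inverse *fourth* power of the amplitude. A fourth-root law is familiar as the sensitivity of particular semicoherent searches [9]. Here it is proved as a limit for all procedures.

Testing with finite memory goes back to Hellman and Cover [10]. The closest lower bounds are those for finding a hidden coordinate [11], [12], which essentially cover a motionless object, and those for hidden correlations and tensors [13], [14]. They cut the data into blocks and bound what each block can reveal. For a moving object no single block length is suitable, and the main new step below is a way of using many block lengths in one proof.

Section II gives the model and the criteria. Section III states the lower bound, and Section IV constructs procedures that attain it. Section V draws the consequences for images and image sequences, and Section VI concludes. The two theorems are proved in the Appendix.

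## II. The Observation Model and Performance Criteria

Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. A frame is a real vector indexed by the pixels $i\in\{0,\dots,n-1\}^d$. The observed frames are

$$
Y_t=\theta\,\psi\big(x+v(t-\nu-1)\big)\,\mathbf 1_{\{\nu<t\le\nu+N\}}+\xi_t,\qquad t\ge1, \tag{1}
$$

where all coordinates of all $\xi_t$ are independent $\mathcal N(0,1)$. The vector $\psi(y)$ is the profile of an object located at $y\in[0,n)^d$. For a constant $B\ge1$ we assume

$$
\|\psi(y)\|=1,\qquad \psi_i(y)=0\ \text{ if } |i-y|>B,\qquad \|\psi(y)-\psi(y')\|\le B|y-y'|. \tag{2}
$$

A smoothly truncated and normalized Gaussian point spread function is an example.

We take $1\le N\le n$, $0<\theta\le1$ and $0\le V\le1$. A track $\kappa=(x,v)$ is *admissible* if $|v|\le V$ and its $N$ positions lie in $[0,n)^d$. Both $\nu\ge0$ and $\kappa$ are unknown. Write $\mathsf P_{\nu,\kappa}$ for the law of (1) and $\mathsf P_\infty$ for the law of pure noise.

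A *procedure with $S$ bits of memory* has at most $2^S$ states and a fixed initial state $Z_0$. It evolves by

$$
Z_t=F_t(Z_{t-1},Y_t,\omega_t), \tag{3}
$$

where the $F_t$ are arbitrary measurable maps and the $\omega_t$ are independent random seeds. The stopping time $T$ is the first visit to an absorbing alarm state. Thus the clock, the program and all computations on the current frame are free.

We use the reliable detection criteria of [1], with both windows equal to $N$:

$$
\mathsf{LPFA}(T)=\sup_{\ell\ge0}\mathsf P_\infty(T\le \ell+N\mid T>\ell),
$$

$$
\mathsf{PD}(T)=\inf_{\nu,\kappa}\operatorname{ess\,inf}\mathsf P_{\nu,\kappa}(T\le\nu+N\mid Y_1,\dots,Y_\nu,\ T>\nu).
$$

Fix $0<\alpha<\beta<1$. Let $S_{\rm opt}$ be the least memory of a procedure with $\mathsf{LPFA}(T)\le\alpha$ and $\mathsf{PD}(T)\ge\beta$. Introduce

$$
\mathcal E=N\theta^2,\qquad \Gamma=n^d(1+VN)^d,\qquad S_*=\frac{n^d}{N\theta^2}\Big(1+\frac V{\theta^2}\Big). \tag{4}
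$$

Here $\mathcal E$ is the signal energy and $\Gamma$ is, up to a constant factor, the number of resolvable tracks.

*Remark 1.* If $\mathcal E\le(2-\varepsilon)\log\Gamma$ for a fixed $\varepsilon>0$ and $n$ is large, the requirements cannot be met even with unlimited memory. This is the analog of the threshold in [3]. The standard proof is included in Appendix C.

## III. A Lower Bound for All Detection Procedures

The following theorem is the main result.

**Theorem 1.** *Let $\Lambda=\log(e+\mathcal E)$. For every $\eta\in(0,1)$ there is $c=c(\eta,d,B)>0$ with the following property. If*

$$
\theta^2\le c\,\Lambda^{-3}\qquad\text{and}\qquad S\le c\,S_*\Lambda^{-5},
$$

*then for every procedure with $S$ bits of memory there is an admissible track $\kappa$ such that*

$$
\mathsf P_{0,\kappa}(T\le N)\le \mathsf P_\infty(T\le N)+\eta .
$$

*In particular, for $\eta<\beta-\alpha$ and $\theta^2\le c\Lambda^{-3}$ we have $S_{\rm opt}\ge c\,S_*\Lambda^{-5}$.*

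*Remark 2.* The bound holds even if $\nu$, $N$ and $\theta$ are known. Its logarithms involve the energy and not the size of the frame. Near the detection threshold they are therefore powers of $\log\log n$.

*Remark 3.* The difficulty comes from the low spatial frequencies of the profile. They hardly react to the motion, so a bound for short blocks misses the factor $V/\theta^2$. They also carry little energy, which allows them to be treated on longer blocks. We therefore add the signal one frequency band at a time, with a separate block length for each band. Both laws in each comparison then depend on the unknown track, and the procedure might exploit what it has learned from earlier bands. Lemmas 2 and 3 rule this out. After a small mass is discarded, the law of the state remains dominated by its law under pure noise.

## IV. Nearly Optimal Detection Procedures

Fix $\varepsilon>0$. Choose $\rho\in(0,1/10)$ and $\gamma>0$ so that

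$$
(1-4\rho)^3(2+\varepsilon)>2(1+\rho)^2,\qquad e^{-1/(2\gamma)}\le(1-\beta)/2. \tag{5}
$$

Both procedures below are assembled from three ingredients.

A *template* for a run of $\ell$ frames is a uniform motion $(y'_t)$ whose endpoints belong to $(\rho/B)\mathbb Z^d\cap[0,n)^d$ and are at distance at most $V(\ell-1)+\rho/B$. Its *FMA test* over $L$ consecutive frames raises the alarm if

$$
\sum_t\langle Y_t,\psi(y'_t)\rangle\ge(1-2\rho)\theta L. \tag{6}
$$

To *round* a number is to replace it at random, without bias, by one of its two neighbors in $\rho\mathbb Z$. A rounded value larger than $n$ in modulus raises the alarm at once. A sum of at most $N$ rounded values thus occupies $O(\log n)$ bits.

Given integers $L$ and $R$, cover $[0,n)^d$ by a grid of cubes of side $h=1+VL$. Distribute the cubes as evenly as possible among $Q=\lceil\gamma R\rceil$ classes. A *look* lasts $L$ frames. It draws a class uniformly at random and watches only the pixels within distance $h+B$ of the cubes of that class. It *examines* the templates that are in one of these cubes at its first frame.

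### A. The Time-Shared FMA Procedure

Put

$$
L=\min\big\{\lfloor(1-3\rho)N\rfloor,\ \lceil(8d+8)\theta^{-2}\log n\rceil\big\},\qquad D=\lceil\rho L\rceil,\qquad R=\lfloor(N-L)/D\rfloor .
$$

The procedure $T_1$ starts an independent look after each of the times $0,D,2D,\dots$. A look divides its frames into consecutive groups of $\min\{L,1+\lfloor\rho/(BV)\rfloor\}$ frames. The last group may be shorter, and there is one group if $V=0$.

For each watched pixel and each group, the look stores the sum of the rounded observations. At its end it applies (6) to every examined template for its $L$ frames. In doing so it uses the rounded observations and holds the template at its initial position within each group.

### B. The Two-Stage Procedure

Let $d=V=1$, and now put $L=\lceil160\,\theta^{-2}\log\mathcal E\rceil$ and $R=\lfloor\rho N/L\rfloor$. The procedure $T_2$ starts a cycle after every multiple of $\lfloor\rho N\rfloor$. A cycle consists of $R$ successive looks followed by $N'=\lfloor(1-3\rho)N\rfloor$ further frames. Its templates extend over the whole cycle.

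Each look stores only the signs of the watched observations. It adds an examined template to the list of the cycle if, over the frames of the look,

$$
\sum_t\langle\operatorname{sign}Y_t,\psi(y'_t)\rangle\ge\theta L/4. \tag{7}
$$

If the list grows beyond $nN/\mathcal E^3$ entries, the alarm is raised. Otherwise each listed template undergoes the FMA test over the last $N'$ frames, with every term of the sum rounded.

**Theorem 2.** *There are $C$ and $n_0$, depending only on $\varepsilon,\alpha,\beta,d,B$, such that the following holds whenever $n\ge n_0$ and $\mathcal E\ge(2+\varepsilon)\log\Gamma$.*

*(i) The procedure $T_1$ has $\mathsf{LPFA}\le\alpha$ and $\mathsf{PD}\ge\beta$, and it uses at most $CS_*\log^3n$ bits.*

*(ii) If $d=V=1$, the procedure $T_2$ meets the same requirements with at most $CS_*\log^2\mathcal E$ bits.*

## V. Application to Streaks and Moving Objects

Consider first a sensor that can keep $m$ bits per pixel.

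**Corollary 1.** *Let $V=1$, $1\le m\le N$ and $S=mn^d$. For large $n$ and suitable constants $c,C>0$, the requirements $\mathsf{LPFA}\le\alpha$, $\mathsf{PD}\ge\beta$ cannot be met with $S$ bits if*

$$
\theta\le c\,(mN)^{-1/4}(\log n)^{-3/2},
$$

*and can be met if*

$$
C\,(mN)^{-1/4}(\log n)^{3/4}\le\theta\le1 .
$$

*Proof.* Here $n^d/(N\theta^4)\le S_*\le2n^d/(N\theta^4)$ and $\Lambda\le2\log n$. The first condition implies both hypotheses of Theorem 1. The second gives $S_*\log^3n\le 2C^{-4}S$ and $\mathcal E\ge C^2(\log n)^{3/2}\ge3\log\Gamma$, so Theorem 2(i) applies. ∎

Hence any algorithm that keeps a bounded number of $O(\log n)$-bit registers per pixel needs $\theta\gtrsim N^{-1/4}$, up to logarithms. This includes dynamic programming with a fixed number of velocity cells and banks of CUSUM statistics of that size. For a motionless object, one register per pixel already gives the order $N^{-1/2}$.

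Next consider an $n\times n$ image that is read row by row. A streak crosses it within $45^\circ$ of the vertical, so $d=V=1$ and $N=n$. The statistical threshold is $\mathcal E\sim4\log n$.

**Corollary 2.** *In this setting, if $\mathcal E=a\log n$ with a fixed $a>4$, then*

$$
\frac{c\,n^2}{(\log n)^2(\log\log n)^5}\le S_{\rm opt}\le\frac{C\,n^2(\log\log n)^2}{(\log n)^2}
$$

*for all large $n$.*

*Proof.* We have $S_*\sim n^2/\mathcal E^2$ and $\theta^2\Lambda^3\to0$. Apply Theorems 1 and 2(ii). ∎

Thus the whole image need not be stored, but only a logarithmic saving is possible. Formula (4) also measures the benefit of restricting the search to nearly vertical streaks, as is done in [1]. The memory falls in proportion to the angular uncertainty $V$ until $V$ is of order $\theta^2$, and a narrower search saves nothing further.

## VI. Conclusion

We have determined, up to logarithmic factors, the memory needed to detect a faint transient object of unknown position and velocity in Gaussian noise. No nonlinear or adaptive processing improves on randomly time-shared FMA tests by more than such factors. The results concern memory in a single pass through the data, and we have not optimized the number of arithmetic operations. The exact logarithmic factors and the case of several passes remain open.

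## Appendix

### A. Proof of Theorem 1

We need four lemmas. For nonnegative vectors let $H^2(q,q')=\sum_z(\sqrt{q(z)}-\sqrt{q'(z)})^2$. Then $H$ is a metric and $H^2(q,q')\le\|q-q'\|_1$.

We use the Gaussian concentration inequality [15, Theorem 5.5]: if $U$ is a standard normal vector and $G$ is $A$-Lipschitz with $\mathsf EG(U)=0$, then $\mathsf Ee^{tG(U)}\le e^{A^2t^2/2}$ for all $t$.

The first lemma treats one block. Its passage from concentration to the length of a message follows [16] and [14]. It allows the base mean, as well as the increment, to depend on the unknown parameter.

**Lemma 1.** *Let $W$ be a randomized map from a Euclidean space to a set of at most $2^S$ points, and let $W_a$ be the law of its output for the input $\mathcal N(a,I)$. Let $\pi$ be a probability measure and $0<\sigma\le1/8$. Suppose that $\|a(\kappa)\|,\|\Delta(\kappa)\|\le2\sigma$ for all $\kappa$ and that $\int\langle g,\Delta\rangle^2d\pi\le\lambda\|g\|^2$ for all $g$. Then, with an absolute constant $C$,*

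$$
\int H^2(W_{a+\Delta},W_a)\,d\pi\le C\big(\lambda S+e^{-1/(50\sigma^2)}\big).
$$

*Proof.* Write the input as $X=(U+U')/\sqrt2$, where $U,U'$ are independent standard normal vectors under $\mathsf E$. We produce the mean $a$ by shifting $U$ and the mean $\Delta$ by shifting $U'$.

Let $\mathcal L_a(u)=\exp(\sqrt2\langle a,u\rangle-\|a\|^2)$ be the corresponding likelihood ratio, and let $\bar{\mathcal L}_a$ be $\mathcal L_a$ clipped to $[1/2,2]$. The variable $\log\mathcal L_a$ is normal with variance $w\le8\sigma^2$. Its mean is $-w/2$ before the shift and $w/2$ after it. The normal tail bound therefore gives

$$
\mathsf E|\mathcal L_a-\bar{\mathcal L}_a|\le\mathsf E[\mathcal L_a;\mathcal L_a>2]+\mathsf P(\mathcal L_a<1/2)\le\tau:=2e^{-1/(50\sigma^2)} .
$$

The same holds for $\Delta$. In particular, $b=\mathsf E\bar{\mathcal L}_\Delta$ lies in $[1/2,2]$ and satisfies $|b-1|\le\tau$. Define $p(z)=\mathsf EW(z|X)$ and

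$$
P'(z)=\mathsf E\big[W(z|X)\bar{\mathcal L}_a(U)\bar{\mathcal L}_\Delta(U')\big],\qquad P(z)=b\,\mathsf E\big[W(z|X)\bar{\mathcal L}_a(U)\big].
$$

Then $\|W_{a+\Delta}-P'\|_1\le3\tau$, $\|W_a-P\|_1\le3\tau$ and $P\ge p/4$. The last inequality gives

$$
H^2(P',P)\le4\sum_zp(z)u_z(\kappa)^2,\qquad u_z(\kappa)=\mathsf E\big[\bar{\mathcal L}_a(U)(\bar{\mathcal L}_\Delta(U')-b)\,\big|\,z\big]. \tag{A.1}
$$

For $\phi$ of unit norm in $L^2(\pi)$, set

$$
G=\int\phi\,\bar{\mathcal L}_a(U)\big(\bar{\mathcal L}_\Delta(U')-b\big)\,d\pi .
$$

Given $U$, this variable has mean zero. Since $|\bar{\mathcal L}_\Delta(u)-\bar{\mathcal L}_\Delta(u')|\le2\sqrt2\,|\langle\Delta,u-u'\rangle|$, the Cauchy–Schwarz inequality shows that $G$ is $\sqrt{32\lambda}$-Lipschitz in $U'$. Hence $\mathsf Ee^{tG}\le e^{16\lambda t^2}$, and by Jensen's inequality

$$
e^{t\,\mathsf E[G|z]}\le e^{16\lambda t^2}/p(z).
$$

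Optimizing over $t>0$ and then over $\phi$ yields $\int u_z^2\,d\pi\le64\lambda\log(1/p(z))$. The entropy of $p$ is at most $S$, so (A.1) gives $\int H^2(P',P)\,d\pi\le256\lambda S$. The triangle inequality completes the proof. ∎

Now fix a procedure (3). For a signal $\mu=(\mu_1,\dots,\mu_N)$, let $\mathsf P_\mu$ correspond to $Y_t=\mu_t+\xi_t$. Let $\Pi^\mu_{u,t}$ be the transition matrix from $Z_u$ to $Z_t$ under $\mathsf P_\mu$, and let $p_t$ be the law of $Z_t$ under pure noise.

A *grid* is a set $\mathcal G=\{0=t_0<\dots<t_m=N\}$, and its *blocks* are the intervals $(t_{i-1},t_i]$. An *$M$-flow for $\mu$ on $\mathcal G$* is a family of nonnegative vectors $(q_t)_{t\in\mathcal G}$ such that

$$
q_0=p_0,\qquad q_{t_i}\le q_{t_{i-1}}\Pi^\mu_{t_{i-1},t_i},\qquad q_t\le Mp_t .
$$

Its *deficit* is $1-\sum_zq_N(z)$. Since $q_N$ is dominated by the law of $Z_N$ under $\mathsf P_\mu$, we have

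$$
\mathsf P_\mu(T\le N)\le M\,\mathsf P_\infty(T\le N)+\text{deficit}. \tag{A.2}
$$

The next lemma changes the signal. It is a form of Hellinger subadditivity (compare [17]) that preserves domination.

**Lemma 2.** *Given an $M$-flow for $\mu$ on $\mathcal G$ and another signal $\mu'$, there is an $M$-flow for $\mu'$ on $\mathcal G$ whose deficit is larger by at most*

$$
2\Big(M\sum_i\sum_zp_{t_{i-1}}(z)H_i^2(z)\Big)^{1/2},\qquad H_i(z)=H\big(\Pi^\mu_{t_{i-1},t_i}(z,\cdot),\Pi^{\mu'}_{t_{i-1},t_i}(z,\cdot)\big).
$$

*Proof.* Put $q'_0=p_0$ and $q'_{t_i}=\min\{q_{t_i},\,q'_{t_{i-1}}\Pi^{\mu'}_{t_{i-1},t_i}\}$ coordinatewise. This is an $M$-flow for $\mu'$, and $q'_t\le q_t$.

Fix $i$. Write $q,q'$ for the vectors at time $t_{i-1}$ and $\Pi,\Pi'$ for the two transition matrices. From $q_{t_i}\le q\Pi$ we get, coordinatewise,

$$
0\le\sqrt{q_{t_i}}-\sqrt{q'_{t_i}}\le\big|\sqrt{q\Pi}-\sqrt{q'\Pi'}\big| .
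$$

By the Cauchy–Schwarz inequality, summing out a variable does not increase $H$. Therefore

$$
\begin{aligned}
H^2(q_{t_i},q'_{t_i})&\le\sum_{z,z'}\Big(\sqrt{q(z)\Pi(z,z')}-\sqrt{q'(z)\Pi'(z,z')}\Big)^2\\
&=H^2(q,q')+\sum_z\sqrt{q(z)q'(z)}\,H_i^2(z).
\end{aligned}
$$

Use $\sqrt{qq'}\le Mp_{t_{i-1}}$ and sum over $i$. Finally, $\sum_z(q_N-q'_N)(z)\le2H(q_N,q'_N)$, because both vectors have mass at most one. ∎

The third lemma changes the grid.

**Lemma 3.** *Let $\mu$ have norm at most $\sigma$ on each block of $\mathcal G$. Let $\mathcal G'\supset\mathcal G$ have $m'$ blocks, and let $\zeta\ge\sigma^2$. Given an $M$-flow for $\mu$ on $\mathcal G$, there is an $Me^\zeta$-flow for $\mu$ on $\mathcal G'$ whose deficit is larger by at most $m'e^{-\zeta^2/(8\sigma^2)}$.*

*Proof.* Define $a_i=q_{t_i}/(q_{t_{i-1}}\Pi^\mu_{t_{i-1},t_i})\in[0,1]$ coordinatewise, with $0/0=0$. Put $A_t=\prod_{i\ge1:\,t_i\le t}a_i(Z_{t_i})$. By induction, $q_t(z)=\mathsf E_\mu[A_t;Z_t=z]$ for $t\in\mathcal G$.

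For $t\in\mathcal G'$ let $u(t)$ be the last point of $\mathcal G$ not exceeding $t$. Let $\mathcal L_t$ be the likelihood ratio of $\mathsf P_\mu$ to pure noise for the frames in $(u(t),t]$. Set

$$
w_t=A_t\prod_{t'\in\mathcal G',\ t'\le t}\mathbf 1_{\{\mathcal L_{t'}\le e^\zeta\}},\qquad q'_t(z)=\mathsf E_\mu[w_t;Z_t=z].
$$

The weights $w_t$ are adapted and nonincreasing, so the Markov property gives the transition inequality for $q'$. A change of measure on $(u(t),t]$ gives

$$
q'_t\le e^\zeta\, q_{u(t)}\Pi^0_{u(t),t}\le Me^\zeta p_t .
$$

The additional deficit is at most $\sum_{t\in\mathcal G'\setminus\{0\}}\mathsf P_\mu(\mathcal L_t>e^\zeta)$. Under $\mathsf P_\mu$ the variable $\log\mathcal L_t$ is normal, with variance at most $\sigma^2$ and mean at most $\sigma^2/2\le\zeta/2$. Each term is thus at most $e^{-\zeta^2/(8\sigma^2)}$. ∎

Together these lemmas give a bound for an arbitrary family of signals.

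**Lemma 4.** *Let $\mu^0,\dots,\mu^J$ be signals depending on $\kappa\sim\pi$. Let $\{0,N\}=\mathcal G_0\subset\dots\subset\mathcal G_J$ be grids, with $m_j$ blocks in $\mathcal G_j$. Suppose that $\mu^j$ always has norm at most $\sigma\le1/8$ on each block of $\mathcal G_j$. Suppose also that for $j\ge1$, every block $I$ of $\mathcal G_j$ and every $g$,*

$$
\int\langle g,(\mu^j-\mu^{j-1})_I\rangle^2d\pi\le\lambda_j\|g\|^2 .
$$

*If $\sigma^2\le\zeta$ and $J\zeta\le1$, then, with an absolute constant $C$,*

$$
\begin{aligned}
&\int\big[\mathsf P_{\mu^J}(T\le N)-e^{J\zeta}\mathsf P_\infty(T\le N)\big]^+d\pi\\
&\qquad\le\sigma+\sum_{j=1}^J\Big\{m_je^{-\zeta^2/(8\sigma^2)}+C\sqrt{m_j}\,e^{-1/(100\sigma^2)}+C\sqrt{m_j\lambda_jS}\Big\}.
\end{aligned}\tag{A.3}
$$

*Proof.* Fix $\kappa$. Taking $q_N=\min\{p_N,\,p_0\Pi^{\mu^0}_{0,N}\}$ gives a $1$-flow for $\mu^0$ on $\mathcal G_0$. Its deficit is at most the total variation distance between $\mathcal N(\mu^0,I)$ and $\mathcal N(0,I)$, hence at most $\sigma$.

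For $j=1,\dots,J$, first apply Lemma 3 to pass from $\mathcal G_{j-1}$ to $\mathcal G_j$. Then apply Lemma 2 to pass from $\mu^{j-1}$ to $\mu^j$. The result is an $e^{j\zeta}$-flow for $\mu^j$ on $\mathcal G_j$, and $e^{j\zeta}\le e$.

Now use (A.2) and integrate the accumulated bounds over $\kappa$. The weights $p_t(z)$ in Lemma 2 do not depend on $\kappa$. After Jensen's inequality we may therefore apply Lemma 1 separately to each block $I$ and each initial state $z$. There $W$ maps the frames of $I$ to the final state, $a=\mu^{j-1}_I$, and $\Delta=(\mu^j-\mu^{j-1})_I$. This gives (A.3). ∎

*Proof of Theorem 1.* Extend $\psi$ to $\mathbb R^d$ with period $n$ in each coordinate. No continuity is needed. Under $\pi$, let $x$ and $v$ be independent and uniform on $[0,n)^d$ and $[-V,V]^d$. Each coordinate of the track stays in $[0,n)$ with probability $1-V(N-1)/(2n)\ge1/2$. The admissible tracks thus have probability at least $2^{-d}$.

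*Step 1: Decomposition of the signal.* Let $\hat\psi(k)=n^{-d}\int_{[0,n)^d}\psi(y)e^{-2\pi \mathrm i k\cdot y/n}dy$ for $k\in\mathbb Z^d$. By (2), $\langle g,\psi(y)\rangle^2\le\sum_{i:\,|i-y|\le B}g_i^2$ on $[0,n)^d$. Parseval's identity gives

$$
\sum_k|\langle g,\hat\psi(k)\rangle|^2\le(2B/n)^d\|g\|^2 . \tag{A.4}
$$

For $K\ge1$ let $\psi^K$ be the Fourier sum over $|k|<K$. It is real and has at most $(3K)^d$ terms. By (A.4) and the Cauchy–Schwarz inequality, $\|\psi^K(y)\|^2\le(6BK/n)^d$.

Put $\sigma^2=\delta\Lambda^{-3}$, where $\delta\le1/64$ is chosen below, and let $r=\lfloor\sigma^2/\theta^2\rfloor$. If $c$ is small relative to $\delta$, then $r\ge2(6B)^d$ and $r\ge\sigma^2/(2\theta^2)$. Let $J\ge0$ be the least integer with $2^Jr\ge N$, and define

$$
r_j=2^{J-j}r,\qquad K_j=\frac n{6B}\,2^{(j-J)/d}.
$$

If $J\ge1$, then $2^J<2n/r$, which implies $K_0\ge1$.

Let $\mathcal G_j$ consist of $N$ and the multiples of $r_j$ in $[0,N)$. For $j\ge1$ we have $m_j\le\min\{2^J,2N/r_j\}$. Put

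$$
\mu^j_t=\theta\,\psi^{K_j}\big(x+v(t-1)\big)\quad(j<J),\qquad \mu^J_t=\theta\,\psi\big(x+v(t-1)\big).
$$

On a block of $\mathcal G_j$ the squared norm of $\mu^j$ is at most $r_j\theta^22^{j-J}=r\theta^2\le\sigma^2$.

*Step 2: Averaging over velocities.* This step is a discrete form of the averaging lemma for transport equations [18]. Fix $j\ge1$, a block $I$ of $\mathcal G_j$ and $g=(g_t)_{t\in I}$. Write $c_t(k)=\langle g_t,\hat\psi(k)\rangle$. The difference $\mu^j-\mu^{j-1}$ contains only frequencies $|k|\ge K_{j-1}$. Integrating over $x$, we obtain

$$
\int\langle g,(\mu^j-\mu^{j-1})_I\rangle^2d\pi\le\theta^2\sum_{|k|\ge K_{j-1}}\mathsf E_v\Big|\sum_{t\in I}c_t(k)e^{2\pi\mathrm i(t-1)k\cdot v/n}\Big|^2 .
$$

The squared modulus is at most $r_j\sum_t|c_t(k)|^2$. It is also a $1$-periodic function of $k\cdot v/n$, with integral $\sum_t|c_t(k)|^2$ over a period.

For $V>0$, condition on all coordinates of $v$ except one at which $|k|$ is attained. Then $k\cdot v/n$ is uniform on an interval of length $2V|k|/n$. The expectation is therefore at most $(1+n/(2V|k|))\sum_t|c_t(k)|^2$. Since $n/K_{j-1}\le12Br_j/r$, inequality (A.4) shows that we may take

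$$
\lambda_j=\theta^2(2B/n)^d\,r_j\min\Big\{1,\frac{7B}{Vr}\Big\},
$$

where the minimum is $1$ if $V=0$. Consequently, with $C_1=C_1(d,B)$,

$$
m_j\lambda_j\le\frac{C_1\mathcal E}{\sigma^2n^d}\min\Big\{1,\frac{\theta^2}V\Big\}\le\frac{2C_1}{\sigma^2S_*}. \tag{A.5}
$$

*Step 3: Choice of the constants.* If $J\ge1$, then $2^J<4\mathcal E\Lambda^3/\delta$. In all cases, therefore, $J\le\bar J:=4\Lambda\log(1/\delta)$. Take $\zeta=\eta/(4\bar J)$, so that $e^{J\zeta}\le1+\eta/2$. We have

$$
\frac1{\sigma^2}\ge\frac{\zeta^2}{\sigma^2}=\bar J\,\frac{\eta^2}{1024\,\delta\log^3(1/\delta)} .
$$

The last fraction tends to infinity as $\delta\to0$. Hence $\sigma^2\le\zeta$ for small $\delta$. Since $m_j\le2^{\bar J}$, the terms of (A.3) that do not contain $S$ have a sum tending to zero, uniformly in $\Lambda\ge1$. Fix $\delta=\delta(\eta,d)$ so that this sum is at most $2^{-d}\eta/4$.

By (A.5), the remaining terms add up to at most

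$$
C\bar J\sqrt{\frac{2C_1S}{\sigma^2S_*}}\le C_2(\eta,d,B)\sqrt{\frac{S\Lambda^5}{S_*}},
$$

which is at most $2^{-d}\eta/4$ for small $c$. The integral in (A.3) is thus at most $2^{-d}\eta/2$. Its integrand is then at most $\eta/2$ for some admissible $\kappa$. For that track $\mu^J$ is the signal in (1) with $\nu=0$, and the theorem follows. ∎

### B. Proof of Theorem 2

Constants may now depend on $\varepsilon,\alpha,\beta,d,B$, and $o(1)$ refers to $n\to\infty$. Note that $N\ge\mathcal E\ge2\log n$ and $S_*\ge1$. We begin with three facts common to both procedures.

*The tests.* A run of at most $N$ frames has at most $C\Gamma$ templates. Moving the endpoints of the true motion down to the lattice gives a *matched* template, which stays within $\rho/B$ of the object. Holding it still within the groups of $T_1$ increases the distance to at most $2\rho/B$. By (2), the inner product of the two profiles is then at least $1-2\rho^2\ge1-\rho$.

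Hoeffding's lemma [15, Lemma 2.2] states that a centered variable with range of length $\rho$ is sub-Gaussian with variance factor $\rho^2/4$. With either kind of rounding, the centered sum in (6) is therefore sub-Gaussian with variance factor $(1+\rho)^2L$. The probability that a given test alarms under noise, and the probability that the matched test fails, are at most

$$
\exp\Big\{-\frac{(1-2\rho)^2\theta^2L}{2(1+\rho)^2}\Big\}\qquad\text{and}\qquad\exp\Big\{-\frac{\rho^2\theta^2L}{2(1+\rho)^2}\Big\}, \tag{A.6}
$$

respectively. Only polynomially many values are rounded in $N$ frames. Under noise, the probability that one of them exceeds $n$ in modulus is $o(1)$.

*The looks.* A template moves by at most $h$ during a look, so the watched pixels suffice for every examined template. In both procedures $R\ge\max\{1,cN/L\}$ for large $n$. Since $h^d\le(2L)^d\le2^dn^dL/N$, the number of watched pixels is at most

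$$
C(n^d/Q+h^d)\le C'n^dL/N. \tag{A.7}
$$

Consider $R$ looks made while the object is present. None of them examines the matched template with probability $(1-1/Q)^R$. This is zero if $Q=1$. Otherwise $Q\le2\gamma R$, and it is at most $(1-\beta)/2$ by (5). The draws are independent of the data, so the error bounds for the tests apply to the first look that examines the matched template.

*Conditional false alarms.* Let all looks and cycles run regardless of earlier alarms. Suppose that under noise any $N$ consecutive times contain an alarm with probability at most $p\le1/4$. For $\ell\ge N$, the alarms in $(\ell,\ell+N]$ are independent of the event $\{T>\ell-N\}$. Hence

$$
\mathsf P_\infty(T\le\ell+N\mid T>\ell)\le\frac p{\mathsf P_\infty(T>\ell\mid T>\ell-N)} .
$$

For $\ell<N$ the left side is at most $p/(1-p)$. Induction gives $\mathsf{LPFA}\le2p$, so it suffices to prove $p=o(1)$.

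*Proof of (i).* Suppose first that $L=\lfloor(1-3\rho)N\rfloor$. Then $\theta^2L\ge(1-4\rho)\mathcal E$, and a bounded number of looks meet any $N$ frames. By (5), (A.6) and the union bound, $p\le C\Gamma^{-c}+o(1)$.

Otherwise $\theta^2L\ge(8d+8)\log n$, and the first bound in (A.6) is at most $n^{-2d-2}$. There are $O(n)$ relevant looks, each with $O(n^{2d})$ templates, so again $p=o(1)$.

The interval $(\nu,\nu+N]$ contains at least $R$ complete looks. They use only frames and seeds after $\nu$. Since $\theta^2L\to\infty$, we obtain $\mathsf{PD}\ge1-(1-\beta)/2-o(1)\ge\beta$.

A bounded number of looks are active at a time, and each has at most $C(1+VL)$ groups. By (A.7) and $L\le C\theta^{-2}\log n$, the memory is at most

$$
C\,\frac{n^dL}N(1+VL)\log n\le C'S_*\log^3n .
$$

*Proof of (ii).* By Hoeffding's lemma, the centered sum in (7) is sub-Gaussian with variance factor $L$. Under noise, (7) holds with probability at most $e^{-\theta^2L/32}\le\mathcal E^{-5}$.

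Since $R\le\mathcal E$, the expected length of a list is at most $CnN\mathcal E^{-4}$. By Markov's inequality it overflows with probability at most $C/\mathcal E$. The second stage alarms with probability $o(1)$, exactly as in the first case of (i). A bounded number of cycles meet any $N$ frames, so $p=o(1)$.

Some cycle lies entirely in $(\nu,\nu+N]$. For $\xi\sim\mathcal N(0,1)$ and $|u|\le1$,

$$
\big|\mathsf E\operatorname{sign}(u+\xi)-\sqrt{2/\pi}\,u\big|\le\sqrt{2/\pi}\,|u|/6 .
$$

For the matched template, each term of (7) thus has mean at least $\sqrt{2/\pi}\,(1-\rho-1/6)\theta\ge\theta/2$. Once examined, it is listed with probability at least $1-\mathcal E^{-5}$. It then passes the second stage with probability $1-o(1)$ by (A.6). An overflow only brings the alarm forward, so $\mathsf{PD}\ge\beta$ for large $n$.

By (A.7), the signs take $CnL^2/N\le C'S_*\log^2\mathcal E$ bits. A list with its running sums takes $CnN\mathcal E^{-3}\log n\le C'S_*$ bits. The index of the current class takes $O(\log\mathcal E)$ bits. A bounded number of cycles are active at a time, and the proof is complete. ∎

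### C. Proof of Remark 1

Take $\nu=0$. Let $\pi'$ be the prior of Appendix A conditioned on admissibility, so that $\pi'\le2^d\pi$. Let $\mathcal L_\kappa$ be the likelihood ratio of the first $N$ frames, put $u=(\log\Gamma)^{1/4}$, and define

$$
\tilde{\mathcal L}=\int\mathcal L_\kappa\mathbf 1_{\{\log\mathcal L_\kappa\le\mathcal E/2+u\sqrt{\mathcal E}\}}\,d\pi' .
$$

Then $\mathsf E_\infty\tilde{\mathcal L}=\mathsf P(\mathcal N(0,1)\le u)\to1$.

For two independent tracks, let $N_0$ count the frames in which they are within distance $2B$. We have $\mathsf E_\infty\mathcal L_\kappa\mathcal L_{\kappa'}\le e^{\theta^2N_0}$, and the mean of $N_0$ is at most $CN/n^d$. The pairs with $\theta^2N_0\le1$ therefore contribute at most $1+C\mathcal E/n^d$ to $\mathsf E_\infty\tilde{\mathcal L}^2$.

If $\theta^2N_0>1$, then $|v-v'|\le8B\theta^2$ and $|x-x'|\le2B+8B\mathcal E$. Such pairs have probability at most $C(1+\mathcal E)^{2d}/\Gamma$. By the truncation, each contributes at most $e^{\mathcal E/2+u\sqrt{\mathcal E}}$.

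For $\mathcal E\le(2-\varepsilon)\log\Gamma$ it follows that $\mathsf E_\infty\tilde{\mathcal L}^2\le1+o(1)$. Hence $\int\mathcal L_\kappa\,d\pi'\to1$ in $L^1(\mathsf P_\infty)$, and every procedure with $\mathsf{LPFA}\le\alpha$ has $\mathsf{PD}\le\alpha+o(1)$. ∎
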